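# Reward Machines for Equilibrium Design: Weak Improvement with Identifiable Deviators, and Hardness of Strong Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium design asks how a designer who cannot change the rules of a game can improve its equilibria by paying the players. Najib and Perelli study this question for concurrent mean-payoff games in which a finite reward machine makes the payments. Their main theorem states that the approximate weak and strong payoff improvement problems are in $\Delta_2^{\mathsf P}=\mathsf P^{\mathsf{NP}}$, and are coNP-hard and NP-hard respectively. We give short direct proofs of both lower bounds. We also prove the weak upper bound when deviators can be identified, as they can if actions are observed or the game is turn-based. Under this assumption we solve the weak problem exactly and synthesise the machine. We do not prove the upper bounds as stated; we show that they fail unless $\mathsf{PSPACE}=\Delta_2^{\mathsf P}$. The strong problem is PSPACE-hard already for turn-based games with budget 1. The weak problem is PSPACE-hard when players observe only states and transitions are given succinctly.

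## 1 Introduction

A multi-agent system can be modelled as a game on a finite graph whose Nash equilibria (NE) are the behaviours to be expected. When these behaviours are poor, a designer can try to change them with incentives. In the framework of Najib and Perelli [7], all payoffs are long-run averages, and the incentives come from a *reward machine*, a finite automaton that reads the play and pays the players at the designer's expense. The *weak improvement* problem asks whether some machine raises the designer's payoff in her best equilibrium by more than a threshold. The *strong improvement* problem asks the same about her worst equilibrium.

The main result of [7] (Theorems 6 and 7 there) says that the approximate versions of both problems are in $\Delta_2^{\mathsf P}$, that the weak one is coNP-hard, and that the strong one is NP-hard. The argument for the upper bounds builds an auxiliary game, translates machines and strategies by four constructions, and calls a modified version of an algorithm of Ummels and Wojtczak [10].

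We start from a simpler observation. To sustain one equilibrium, a machine need only pay along one ultimately periodic path and stop when the play leaves it. Only its average payment to each player matters, so the machine becomes one variable per player in a linear system. No auxiliary game or equilibrium algorithm is needed. We prove the following.

- If deviators are identifiable, the weak problem is in $\Delta_2^{\mathsf P}$, even without approximation and with the budget in binary (Theorem 4). The algorithm of [10] that [7] invokes also assumes observable actions.
- The weak problem is coNP-hard for turn-based games (Theorem 5).
- The strong problem is PSPACE-hard, hence NP-hard, for turn-based games (Theorem 6).
- If strategies read only states, as in the formal definition of [7], and transitions are given succinctly, as in its reductions, then the weak problem is PSPACE-hard too (Theorem 7).

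We therefore fall short of the theorem as stated, and by the last two results any proof of it would collapse PSPACE to $\Delta_2^{\mathsf P}$. We leave one case of the weak upper bound unsettled: explicit transition tables with deviators that cannot be identified.

**Related work.** Describing equilibrium paths by punishment values and linear constraints is the method of Ummels and Wojtczak [10]. Gutierrez et al. [5] apply it to memoryless rewards, with strategies that observe actions, and guess punishment strategies as we do. Closest to our upper bound is the work of Gupta et al. [4], who add one incentive variable per player to such a linear program. Their games are turn-based, their payments are unbounded reals, and their strategies may use infinite memory. We adapt this idea to concurrent games, finite memory, and integer payments under a budget.

Theorem 5 adapts a satisfiability gadget of [10]. In Theorem 6, the use of one player per literal with an exit to a sink follows the lower bounds for rational synthesis of Condurache et al. [2]. Theorem 7 exploits the notion of suspect players of Bouyer et al. [1].

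## 2 Preliminaries

**Mean-Payoff Games.** The mean payoff of a sequence $r_0r_1\cdots$ is $\liminf_k \frac1k\sum_{j<k}r_j$. A *game* $\mathcal G$ has players $N=\{1,\dots,n\}$, a finite set $\mathrm{St}$ of states with initial state $s_{\rm in}$, and a finite non-empty set $d_i(s)$ of actions for each player $i$ and state $s$.

A *move* is a pair $e=(s,\vec a)$ with $\vec a\in\prod_i d_i(s)$. It leads from $s$ to a state $\mathrm{tr}(e)$. The states to which player $i$ alone can redirect it form the set
$$\mathrm{dev}_i(e)=\{\mathrm{tr}(s,(\vec a_{-i},b)) : b\in d_i(s)\}.$$
Each player has a weight function $w_i:\mathrm{St}\to\mathbb Z$, and the designer has a global one, $w_g$. The weight of a move $(s,\vec a)$ is that of $s$. A game is *turn-based* if at each state at most one player, its *owner*, has a choice.

Players, states and actions are listed explicitly, and numbers are in binary. The function $\mathrm{tr}$ is given by a table of all moves or by a Boolean circuit. The reductions of [7] need a succinct form such as the latter, since each of their unboundedly many players has a choice at every state. Theorems 3–6 hold for both encodings.

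**Strategies.** A strategy is a deterministic finite-state machine that chooses an available action from its memory and the current state. It is *action-reading* if it updates its memory on the move just played, and *state-reading* if it does so on the state alone. We say that **deviators are identifiable** if at least one of the following holds:

1. strategies are action-reading;
2. for each move $e$, every state other than $\mathrm{tr}(e)$ lies in $\mathrm{dev}_i(e)$ for at most one player $i$.

Turn-based games satisfy the second condition.

**Nash Equilibrium.** A strategy profile produces an ultimately periodic sequence of moves, its *outcome*. The mean payoffs of $w_i$ and $w_g$ along it are the payoff of player $i$ and the *global payoff*. The profile is an NE if no player gains by changing only his own strategy. We write $\mathsf{bestNE}(\mathcal G)$ and $\mathsf{worstNE}(\mathcal G)$ for the supremum and infimum of the global payoff over all NE. As in [7], both equal $\min_s w_g(s)$ if there is no NE.

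**Classical Tools.** The upper bound uses three facts.

- **(F1)** In a finite two-player zero-sum turn-based mean-payoff game, every vertex has a value, and each side has a memoryless strategy securing the value from every vertex [3, 11].
- **(F2)** The largest mean weight of a cycle in a weighted digraph is computable in polynomial time [6].
- **(F3)** Rational linear programs are solvable in polynomial time. A rational with denominator at most $D$ can be recovered in polynomial time from an approximation with error below $1/(2D^2)$ [8].

## 3 Reward Machines and Payoff Improvement

We recall the model of [7].

**Definition 1 (Reward machine).** For a budget $\beta\in\mathbb N$, a *$\beta$-RM* is a tuple $\mathcal M=\langle Q,q_0,\delta,\tau\rangle$. Here $Q$ is finite, $q_0\in Q$, $\delta:Q\times\mathrm{St}\to Q$, and $\tau:Q\times\mathrm{St}\to\mathbb N^n$ satisfies $\sum_i\tau_i(q,s)\le\beta$ for all $q,s$.

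The game $\mathcal G\dagger\mathcal M$ has states $(s,q)$ and starts at $(s_{\rm in},q_0)$. Its first component evolves as in $\mathcal G$, while the second becomes $\delta(q,s)$. Its weights are $w_i(s)+\tau_i(q,s)$ and $w_g(s)-\sum_i\tau_i(q,s)$. A strategy can simulate $\mathcal M$, so we regard the two games as having the same strategies and different payoffs. The *zero machine* has one state and pays nothing.

**Definition 2 (Improvement problems).** Given $\mathcal G$, $\beta$ and a rational $\Delta$, the *weak improvement problem* asks whether some $\beta$-RM $\mathcal M$ satisfies
$$\mathsf{bestNE}(\mathcal G\dagger\mathcal M)-\mathsf{bestNE}(\mathcal G)>\Delta .$$
The *strong improvement problem* has $\mathsf{worstNE}$ in place of $\mathsf{bestNE}$.

The weak problem maximises over both machines and equilibria, whereas the strong one maximises over machines and minimises over equilibria. The procedure of [7] for the strong problem minimises over both, and so can give the wrong answer.

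**Example 1.** A single player, whose weights are all $0$, chooses between two absorbing states of global weights $0$ and $10$. Then $\mathsf{worstNE}(\mathcal G)=0$, and paying him $1$ per step in the second state raises this value to $9$. The minimum over machines and equilibria is at most $0$, because of the zero machine, and so reveals no improvement.

## 4 Reward Engineering by Linear Constraints

Let $V_\beta$ be the set of global payoffs of all NE of all games $\mathcal G\dagger\mathcal M$, where $\mathcal M$ ranges over the $\beta$-RMs. In particular, $V_0$ is the set of global payoffs of the NE of $\mathcal G$. This section describes $V_\beta$ by linear systems.

A *punishment* for player $i$ is a map $\kappa_i$ that selects one move at each state. Consider the graph with an edge from each $s$ to each state of $\mathrm{dev}_i(\kappa_i(s))$. Let $z_i(s)$ be the largest mean $w_i$-weight of a cycle reachable from $s$ in this graph. By (F2), $z_i$ is computable from $\kappa_i$ in polynomial time.

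**Lemma 1.** *In $\mathcal G$, the following hold for each player $i$.*

1. *If the other players follow $\kappa_i$ from $s$, then $i$ gets at most $z_i(s)$.*
2. *There is a $\kappa_i$ such that, from every $s$ and against any given strategies of the others, $i$ can get at least $z_i(s)$.*

*Proof.* (1) Every finite path in the graph splits into cycles and fewer than $|\mathrm{St}|$ further edges.

(2) Consider the zero-sum game in which, at $s$, the minimiser selects a move $e$ and the maximiser then selects a state in $\mathrm{dev}_i(e)$. Both steps have weight $w_i(s)$. Let $\kappa_i$ be the minimiser's strategy from (F1). The maximiser can get $z_i(s)$ against it, so the value of $s$ is at least $z_i(s)$. By simulating the others' machines, player $i$ knows their next actions. He can therefore play the maximiser's optimal strategy with finite memory. ∎

**Definition 3 (Plan).** A *plan* consists of:

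- a punishment $\kappa_i$ for each player;
- a non-empty set $F$ of at most $|\mathrm{St}|^2$ moves that form a strongly connected graph on their endpoints;
- a path $U$ of fewer than $|\mathrm{St}|$ moves from $s_{\rm in}$ to a state of $F$.

A *solution* of the plan consists of rationals $(f_e)_{e\in F}$ and $(p_i)_{i\in N}$ such that
$$f_e>0,\qquad \sum_{e\in F} f_e=1,\qquad \sum_{e\text{ enters }s}f_e=\sum_{e\text{ leaves }s}f_e\quad\text{for all } s, \tag{1}$$
$$p_i\ge0,\qquad \sum_i p_i\le\beta, \tag{2}$$
$$\sum_{e\in F} f_e\,w_i(e)+p_i\ \ge\ z_i(t)\quad\text{for all } i\in N,\ e'\in U\cup F,\ t\in\mathrm{dev}_i(e'). \tag{3}$$
Its *value* is $\sum_{e\in F} f_e\,w_g(e)-\sum_i p_i$.

Here $f_e$ is the frequency of $e$ and $p_i$ is the average payment to $i$. The strict inequalities in (1) let a single closed walk realise the frequencies, so that finite memory suffices.

**Construction 1 (Solution to RM).** Choose an integer $L\ge1$ such that all $Lf_e$ and $Lp_i$ are integers. The multigraph with $Lf_e$ copies of each $e\in F$ is strongly connected and has equal in- and out-degrees. It thus has an Euler circuit $Z$, of length $L$, starting where $U$ ends.

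Spread $Lp_i$ units of reward for each player $i$ over the $L$ positions of $Z$, with at most $\beta$ units in total per position. This is possible by (2). The machine tracks the states of $UZ^\omega$ and makes these payments. From the first unexpected state onwards, it pays nothing.

**Lemma 2.** *If deviators are identifiable, then $V_\beta$ is exactly the set of values of solutions of plans.*

*Proof.* Given a solution, take the machine of Construction 1. Let the players play $UZ^\omega$ as long as the expected states appear. At the first unexpected state, they identify the player $i$ who caused it and follow $\kappa_i$ forever. On histories that no single deviator can produce, they act arbitrarily.

The global payoff of this profile is the value of the solution, and player $i$ gets the left side of (3). A deviation by $i$ that preserves the sequence of states preserves his payoff. Any other deviation first leaves that sequence at a state $t\in\mathrm{dev}_i(e')$ with $e'\in U\cup F$. Payments then stop, so he gets at most $z_i(t)$ by Lemma 1(1). By (3), the profile is an NE.

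Conversely, take an NE of some $\mathcal G\dagger\mathcal M$. Its outcome, including the payments, is ultimately periodic. For each pair $(s,t)$ of consecutive $\mathcal G$-states in the outcome, fix one move of the outcome that leads from $s$ to $t$. Define a plan and a solution as follows:

- $F$ contains the fixed moves of the pairs that occur infinitely often, and $f_e$ is the frequency of the pair of $e$;
- $U$ is a shortest path of fixed moves from $s_{\rm in}$ to a state of $F$;
- $p_i$ is the average payment to $i$, and $\kappa_i$ comes from Lemma 1(2).

Then (1) and (2) hold, the value is the global payoff, and the left side of (3) is the payoff of $i$.

To check (3), let $e'\in U\cup F$ and $t\in\mathrm{dev}_i(e')$. Player $i$ can conform until $e'$ is about to be played, redirect the play to $t$, and then apply Lemma 1(2). Payments are non-negative, so this earns him at least $z_i(t)$. Since the profile is an NE, (3) follows. ∎

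## 5 Solving Improvement Problems

We first compute equilibrium values, and then turn to the improvement problems and to synthesis.

**Theorem 3.** *Suppose that deviators are identifiable.*

1. *Given $\mathcal G$, $\beta$ and a rational $r$, deciding whether $V_\beta$ has an element above $r$ is in NP. The same holds for an element below $r$.*
2. *$\mathsf{bestNE}(\mathcal G)$ and $\mathsf{worstNE}(\mathcal G)$ can be computed exactly in polynomial time with an NP oracle.*

*Proof.* (1) Guess a plan and compute the $z_i$. By Lemma 2, it remains to test whether (1)–(3) have a solution of value above $r$. Replace $f_e>0$ by $f_e\ge\eta$, require the value to be at least $r+\eta$, and maximise $\eta$ by linear programming. Accept if the program is feasible with positive optimum. The other case is symmetric.

(2) Take $\beta=0$ and a plan that has a solution $y$. Relaxing $f_e>0$ to $f_e\ge0$ gives a polytope, on which the value is maximised at a vertex $x$. For every rational $\lambda\in(0,1]$, the point $(1-\lambda)x+\lambda y$ is a solution. The supremum of the values of solutions is therefore the value of $x$. By Cramer's rule, its denominator is at most $D=2^{\mathrm{poly}(|\mathcal G|)}$, for a fixed polynomial.

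There are finitely many plans, so $\sup V_0$ also has denominator at most $D$ when $V_0\neq\varnothing$. Since $V_0\subseteq[\min w_g,\max w_g]$, one query from part (1) tests emptiness. Binary search with polynomially many further queries, followed by (F3), finds $\sup V_0$. The infimum is symmetric. ∎

**Approximate improvement problems.** The *$\varepsilon$-improvement* problems of [7] replace the two equilibrium values in Definition 2 by approximations. We take these to be any numbers within $\varepsilon$ of the true values, as the binary search of [7] is designed to produce. Exact values qualify, so an exact algorithm also solves the approximate problem.

All our reductions use $\beta=1$, $\Delta=4$ and $\varepsilon=1$. In each instance, either some machine improves the true value by at least $9$, or none improves it at all. The approximate difference is then at least $7$ for some machine, or at most $2$ for every machine. The lower bounds thus hold however the approximations are chosen.

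**Theorem 4.** *If deviators are identifiable, the weak improvement and weak $\varepsilon$-improvement problems are in $\Delta_2^{\mathsf P}$.*

*Proof.* If $\Delta<0$, the zero machine is a witness. Otherwise, compute $B=\mathsf{bestNE}(\mathcal G)$ by Theorem 3(2). A machine that leaves no NE is not a witness, because then $\mathsf{bestNE}(\mathcal G\dagger\mathcal M)\le\min w_g\le B$. So the answer is yes exactly when $V_\beta$ has an element above $B+\Delta$. This is one more NP query. ∎

In the next two proofs, the owner of a state simply chooses its successor, and $\bot$ is an absorbing state. States then reveal actions, so the two kinds of strategy coincide.

**Theorem 5.** *The weak improvement and weak $\varepsilon$-improvement problems are coNP-hard, even for turn-based games with $\beta=1$.*

*Proof.* Let $\varphi=C_0\wedge\dots\wedge C_{k-1}$ be a CNF formula with non-empty clauses. We may assume that $C_0=\{x_0\}$ for a fresh variable $x_0$.

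There is one player for each literal. The states are $\bot$ and the pairs $(j,\ell)$ with $\ell\in C_j$, and play starts at $(0,x_0)$. Player $\ell$ owns $(j,\ell)$ and moves to $\bot$ or to any state $(j+1\bmod k,\ell')$. At $(j,\ell)$, player $\neg\ell$ has weight $-1$ and the global weight is $10$. All other weights are $0$.

Suppose that $\varphi$ is satisfiable. Fix a satisfying assignment, and let the play cycle through one true literal of each clause. Only players of true literals ever move, and they get their maximum payoff $0$. Hence $\mathsf{bestNE}(\mathcal G)=10$, which no machine can improve.

Suppose that $\varphi$ is unsatisfiable. The period of an outcome that avoids $\bot$ meets every clause, so it contains two opposite literals $\ell$ and $\neg\ell$. Player $\ell$ then has a negative payoff and gains by moving to $\bot$. Hence $\mathsf{bestNE}(\mathcal G)=0$. The machine that pays $1$ to $\neg\ell$ at each $(j,\ell)$ makes all players' weights $0$. Every profile becomes an NE, and the best has global payoff $9$. ∎

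**Theorem 6.** *The strong improvement and strong $\varepsilon$-improvement problems are PSPACE-hard, even for turn-based games with $\beta=1$. In particular, they are NP-hard, and they are not in $\Delta_2^{\mathsf P}$ unless $\mathsf{PSPACE}=\Delta_2^{\mathsf P}$.*

*Proof.* Let $\Phi=Q_1x_1\cdots Q_mx_m\,\psi$ be a quantified Boolean formula with $\psi$ in CNF. Deciding its truth is PSPACE-complete [9]. We may assume that $m\ge1$ and that some assignment falsifies $\psi$.

The players are $E$, $A$, $P$ and one player for each literal. Play starts at $v_1$ in the following arena.

| State | Owner | Successors |
|---|---|---|
| $v_k$ for $k\le m$ | $E$ if $Q_k=\exists$, otherwise $A$ | $x_k$, $\neg x_k$ |
| literal $\ell\in\{x_k,\neg x_k\}$ | player $\ell$ | $v_{k+1}$, $\bot$ |
| $v_{m+1}$ | $A$ | every clause |
| clause $C$ | $P$ | $C$, $\bot$ |

Every play eventually stays in a clause or in $\bot$. The weights there are as follows, and all other weights are $0$.

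| State | $E$ | $A$ and $P$ | player $\ell$ | global |
|---|---|---|---|---|
| clause $C$ | $0$ | $1$ | $0$ if $\ell\in C$, otherwise $2$ | $0$ |
| $\bot$ | $0$ | $0$ | $1$ | $10$ |

A play that reaches a clause defines an assignment, which makes the visited literals true. For a strategy $\alpha$ of $A$, let $\sigma^\alpha$ be the following strategies of the players other than $E$. Player $A$ follows $\alpha$, and literal players never move to $\bot$. Player $P$ stays in the clause if $A$ has followed $\alpha$, and moves to $\bot$ otherwise.

*Claim.* Let $\mathcal M$ be a $1$-RM, and let $E$ play a best response to $\sigma^\alpha$ in $\mathcal G\dagger\mathcal M$. If the outcome stays in a clause $C$ that its assignment falsifies, then the profile is an NE with global payoff at most $0$.

Indeed, if a player other than $E$ changes the path, it ends in $\bot$. Including payments, $A$ and $P$ get at most $1$ there, against at least $1$ in $C$. The player of a visited literal gets at most $2$ there, against at least $2$ in $C$, since his literal is not in $C$. The other literal players never move. This proves the claim.

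*The original game.* Under the zero machine, every strategy of $E$ is a best response. Let $E$ and $\alpha$ spell out a falsifying assignment, and let $\alpha$ select a falsified clause. The claim and $w_g\ge0$ give $\mathsf{worstNE}(\mathcal G)=0$.

*Suppose that $\Phi$ is false.* Let $\alpha$ falsify $\psi$ against all choices of $E$ and then select a falsified clause. For any $1$-RM $\mathcal M$, player $E$ has a best response to $\sigma^\alpha$, since he can produce only finitely many paths. By the claim, $\mathsf{worstNE}(\mathcal G\dagger\mathcal M)\le0$.

*Suppose that $\Phi$ is true.* Let $\xi$ be a strategy for the existential variables that guarantees $\psi$. Let $\mathcal M$ pay $1$ to $E$ at every step for as long as his choices have agreed with $\xi$, and pay nothing else. This machine is finite, since all those choices occur in the first $2m$ steps.

Player $E$ gets $1$ if he follows $\xi$ and $0$ otherwise, whatever the others do. So every NE outcome agrees with $\xi$. If such an outcome stayed in a clause, that clause would contain a visited literal $\ell$. Player $\ell$ would get $0$, and could get $1$ by moving to $\bot$. Thus every NE ends in $\bot$, with global payoff $10-1=9$.

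An NE does exist. Let $E$ follow $\xi$, and let $P$ and all literal players always move to $\bot$. The play ends in $\bot$ after any unilateral deviation, so only the payoff of $E$ can change, and it is already maximal. Hence $\mathsf{worstNE}(\mathcal G\dagger\mathcal M)=9$. ∎

**Synthesis of Reward Machines.** Assume that deviators are identifiable. On a positive instance of the weak problem with $\Delta\ge0$, prefix search with the NP oracle finds a plan accepted by the last query of Theorem 4. Linear programming gives a solution, and Construction 1 gives the machine. It has $|U|+L+1$ states. This number may be exponential, but the plan and its solution describe the machine in polynomial space and are found in polynomial time with the oracle.

On a positive instance of the strong problem, enumerate the $\beta$-RMs and compute each $\mathsf{worstNE}(\mathcal G\dagger\mathcal M)$ until a witness appears. Theorem 3 applies because $\mathcal G\dagger\mathcal M$ inherits identifiability from $\mathcal G$. We claim no time bound for this search, and it does not halt on negative instances.

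## 6 Conclusion

When deviators are identifiable, a machine that sustains one equilibrium reduces to a vector of average payments. This gives a direct and exact $\Delta_2^{\mathsf P}$ algorithm for weak improvement. A machine that must control every equilibrium can instead be forced to encode a winning strategy for a quantified formula, which makes strong improvement PSPACE-hard.

**Future work.** We have not determined whether the strong problem is decidable. The complexity of the weak problem also remains to be settled for state-reading strategies in arbitrary concurrent games given by explicit tables.

## A Appendix

### A.1 On Deviators That Cannot Be Identified

The assumption of Theorem 4 cannot simply be dropped, unless $\mathsf{PSPACE}=\Delta_2^{\mathsf P}$.

**Theorem 7.** *With state-reading strategies and transitions given by a circuit, the weak improvement and weak $\varepsilon$-improvement problems are PSPACE-hard, even for $\beta=1$.*

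*Proof.* Let $\Phi=Q_1x_1\cdots Q_mx_m\,\psi$, where $\psi$ is in DNF and has at least one term. Deciding its truth is PSPACE-complete, by complementing the CNF problem.

The players are $E$ and one player for each literal. Literal players choose a bit at every step. Play starts at $s_0$, and the transitions are as follows.

- At $s_0$, player $E$ may force a move to $\bot$. If he does not, the play moves to $v_1$ if some literal player plays $1$, and stays at $s_0$ otherwise.
- At $v_k$ with $k\le m$, the play moves to $x_k$ or $\neg x_k$. If $Q_k=\exists$, then $E$ chooses. If $Q_k=\forall$, the parity of the literal players' bits decides.
- At $\ell\in\{x_k,\neg x_k\}$, the play moves to $v_{k+1}$ if some literal player *other than* $\ell$ plays $1$, and to $\bot$ otherwise.
- At $v_{m+1}$, player $E$ chooses a term. Terms and $\bot$ are absorbing.

These rules have a circuit of polynomial size. Set $w_g(s_0)=10$ and $w_E(s_0)=-1$, and set $w_\ell(T)=2$ for each term $T$ and literal $\ell\in T$. All other weights are $0$. Without payments no NE stays at $s_0$, since $E$ prefers $\bot$. Hence $\mathsf{bestNE}(\mathcal G)=0$.

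Suppose that $\Phi$ is true. Pay $1$ to $E$ at $s_0$, which makes him indifferent between all plays. Let the literal players always play $0$, and let $E$ never force $\bot$. If $v_1$ is reached, let $E$ follow a winning strategy and choose a term all of whose literals were visited. A lone deviator $\ell$ cannot pass through the state $\ell$, so any term he reaches omits $\ell$ and gives him $0$. The profile is thus an NE that stays at $s_0$, with global payoff $9$.

Suppose that $\Phi$ is false. Take any $1$-RM $\mathcal M$ and any profile that stays at $s_0$. Build a path $s_0v_1\ell_1\cdots v_m\ell_mv_{m+1}T$ as follows. The choices of $E$ are those his strategy makes on the states so far, and the universal variables follow a strategy that falsifies $\psi$. The term $T$ is then false, so it contains an unvisited literal $\ell$.

Player $\ell$ can produce this path alone, because the states seen so far determine everyone else's actions. He plays $1$ at $s_0$ and at the literal states, and sets the parity at the universal states. This earns him at least $2$, against at most $1$ at $s_0$. Hence no NE stays at $s_0$, and $\mathsf{bestNE}(\mathcal G\dagger\mathcal M)\le0$. ∎
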